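\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\def\R{\mathbb R}
\def\E{\mathbb E}
\def\sha{\mathcal A}
\def\shc{\mathcal C}
\def\shd{\mathcal D}
\def\shf{\mathcal F}
\def\eps{\varepsilon}
\def\tb{\widetilde b}
\DeclareMathOperator{\Tr}{Tr}

\title{An elementary proof of the fully backward representation\\ of semilinear PDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Izydorczyk, Oudjane and Russo characterized the $\shc^{0,1}$ viscosity solutions of a semilinear parabolic PDE by an identity along an Ornstein-Uhlenbeck process generated backward from an admissible Gaussian terminal law. In their setting the diffusion matrix is non-degenerate and depends only on time, while the solution, its terminal value and the nonlinearity evaluated along it are continuous with polynomial growth. We give a short proof of both implications under the same hypotheses. It needs only Gaussian computations, It\^o's formula for smooth functions and basic martingale theory. No time-reversal theorem, change of probability, $\shc^{0,1}$ chain rule or uniqueness theorem for viscosity solutions is invoked.
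\end{abstract}

\noindent{\bf Key words and phrases:} probabilistic representation of PDEs; viscosity solutions; Ornstein-Uhlenbeck processes; time reversal.

\medskip\noindent{\bf 2020 AMS-classification:} 60H30; 60H10; 35K58; 35D40.

\section{Introduction}

Regression Monte-Carlo methods compute the solution of a nonlinear parabolic PDE from the terminal time downward, usually along trajectories that were simulated in the opposite direction. When the trajectories are also produced backward, they need not be stored, and their drift can be tuned during the computation. This is the purpose of the fully backward representation of Izydorczyk, Oudjane and Russo \cite{IOR}. Time reversal has since been used for related numerical purposes, see e.g.\ \cite{MT24,MT26}.

The equation under consideration is
\begin{equation}\label{PDE}
\begin{cases}
\partial_t v+\frac12\Tr\big(\sigma\sigma^\top(t)\nabla_x^2v\big)+H(t,x,v,\nabla_xv)=0, & (t,x)\in[0,T[\times\R^d,\\
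v(T,\cdot)=g,
\end{cases}
\end{equation}
with $\sigma$ continuous and invertible. Let $v$ be of class $\shc^{0,1}$, and suppose that $v$, $g$ and $H^v:=H(\cdot,\cdot,v,\nabla_xv)$ are continuous with polynomial growth. Theorem 3.10 in \cite{IOR} asserts that $v$ is a viscosity solution of \eqref{PDE} exactly when
\[
v(t,X_t)=\E\left(\int_t^T\big(H^v-\langle\tb,\nabla_xv\rangle\big)(s,X_s)\,ds+g(X_T)\,\middle|\,X_t\right),\qquad t\in[0,T].
\]
Here $\tb$ is an affine drift and $X_t=\xi_{T-t}$, where $\xi$ solves the linear SDE \eqref{SDE} below, started from a Gaussian law which fulfills Assumption \ref{ass_nu}.

The proof in \cite{IOR}, which is the only one known to us, rests on four external results.
\begin{enumerate}
\item The time-reversal theorem of Haussmann and Pardoux \cite{HP} identifies the dynamics of $X$.
\item Girsanov's theorem, justified by a piecewise Novikov condition, removes the drift.
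\item A covariation formula for $\shc^{0,1}$ functions, from the theory of weak Dirichlet processes \cite{GRa}, describes the effect of that change of probability on $v(\cdot,X)$.
\item A uniqueness theorem for viscosity solutions \cite{PPR} identifies $v$ with a Feynman-Kac expectation.
\end{enumerate}
Neighboring works rely on comparable tools. The chain rule of Ciccarella and Russo \cite{CR} for generalized $\shc^{0,1}$ solutions is built on the decomposition of \cite{GRa}. The nonlinear Feynman-Kac formulas of \cite{BHJ,HuP} concern forward diffusions, in settings where uniqueness of the viscosity solution is established.

In this paper we prove the same statement, Theorem \ref{main}, without any of those four results. For the direct implication, a single family of smooth solutions of the heat equation does two jobs. Used as test functions, its members squeeze $v$, by the very definition of a viscosity solution. Inserted in It\^o's formula, they satisfy the desired identity, which passes to the limit by a bound on the gradient of the heat kernel. For the converse, the identity says that a certain process is a martingale, and we stop it when it leaves a small cylinder. The drift is harmless there, because $v$ and a test function have the same gradient at a contact point. The dynamics of $X$ come from one covariance computation.

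The individual devices are classical, and our contribution is to show that they suffice. Multiplying the state of a linear system by its inverse covariance in order to reverse time comes from stochastic realization theory, see \cite{LP,GL} and the related note \cite{VK}. It is a matrix form of the time inversion of Brownian motion. Smoothing the data before applying It\^o's formula is the method of strong solutions in stochastic control, see the discussion in Section 2.1 of \cite{GRb}, and also \cite{CR}. Comparison with a strict classical supersolution is the easy case of the theory in \cite{CIL}. The exit-time argument is the usual passage from dynamic programming to viscosity inequalities, see e.g.\ \cite{Touzi}, adapted here to a process whose starting point cannot be prescribed. All of these steps are carried out below.

Section \ref{SNot} fixes the conventions. Sections \ref{SProc} and \ref{SHeat} each contain one lemma, and the theorem is proved in Section \ref{SRep}.

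\section{Notations}\label{SNot}

Throughout, $T>0$ and $d\ge1$ are fixed. We write $M_d(\R)$ for the real $d\times d$ matrices and $S_d^+(\R)$ for the symmetric positive semi-definite ones. The Gaussian law with mean $m$ and covariance $Q$ is $\mathcal N(m,Q)$. The completed natural filtration of a process $X$ is $\shf^X$. The letter $C$ stands for a finite constant which may change from line to line.

A function on $[0,T]\times\R^d$ is of class $\shc^{0,1}$ if it is continuous together with its space gradient. It is of class $\shc^{1,2}$ if its time derivative and its space Hessian are continuous as well. Polynomial growth is always meant in $x$, uniformly in $t$.

We are given $H:[0,T]\times\R^d\times\R\times\R^d\to\R$, $g:\R^d\to\R$, and a continuous map $\sigma:[0,T]\to M_d(\R)$ with invertible values. We set
\[
\Sigma:=\sigma\sigma^\top,\qquad L\varphi:=\partial_t\varphi+\tfrac12\Tr\big(\Sigma(t)\nabla_x^2\varphi\big),\qquad H^v(t,x):=H\big(t,x,v(t,x),\nabla_xv(t,x)\big).
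\]
A continuous function $v$ is a \emph{viscosity solution} of \eqref{PDE} if $v(T,\cdot)=g$ and if, for every $\varphi\in\shc^{1,2}$, the quantity $L\varphi+H(\cdot,\cdot,v,\nabla_x\varphi)$ is non-negative (resp.\ non-positive) at each local maximum (resp.\ minimum) point of $v-\varphi$ in $[0,T[\times\R^d$. When $v\in\shc^{0,1}$, we have $\nabla_x\varphi=\nabla_xv$ at such a point. The condition on test functions then reads
\begin{equation}\label{visc}
L\varphi+H^v\ge0\ \text{ at local maxima},\qquad L\varphi+H^v\le0\ \text{ at local minima}
\end{equation}
of $v-\varphi$ in $[0,T[\times\R^d$.

\section{Representation of semilinear PDEs}

\subsection{Around the backward process}\label{SProc}

Let $a:[0,T]\to M_d(\R)$ and $c:[0,T]\to\R^d$ be bounded and Borel, and put $\tb(t,x):=a(t)x+c(t)$. Given $\nu=\mathcal N(\bar m,\bar Q)$, let $m$ and $Q$ be the absolutely continuous solutions of
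\begin{equation}\label{ODE}
m'=am+c,\quad m(T)=\bar m,\qquad\qquad Q'=aQ+Qa^\top+\Sigma,\quad Q(T)=\bar Q.
\end{equation}
They are called $m^\nu$ and $Q^\nu$ in \cite{IOR}. Identities between time derivatives hold almost everywhere.

\begin{ass}\label{ass_nu}
The matrix $Q(0)$ belongs to $S_d^+(\R)$.
\end{ass}

Let $\sha$ be the (invertible) solution of $\sha'=a\sha$, $\sha(0)=I_d$. By \eqref{ODE},
\begin{equation}\label{R}
R:=\sha^{-1}Q(\sha^{-1})^\top\qquad\text{satisfies}\qquad R'=\sha^{-1}\Sigma(\sha^{-1})^\top.
\end{equation}
The matrix $R'$ is uniformly positive definite. Under Assumption \ref{ass_nu} there is therefore $\kappa>0$ such that
\begin{equation}\label{Qlow}
Q(t)\ge\kappa\,t\,I_d,\qquad t\in[0,T].
\end{equation}
Let $\beta$ be a $d$-dimensional Brownian motion and let $\xi_0\sim\nu$ be independent of $\beta$. The linear equation
\begin{equation}\label{SDE}
\xi_t=\xi_0-\int_0^t\Big[\tb(T-s,\xi_s)+(\Sigma Q^{-1})(T-s)\big(\xi_s-m(T-s)\big)\Big]ds+\int_0^t\sigma(T-s)\,d\beta_s
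\end{equation}
has locally bounded coefficients on $[0,T[$, hence a unique strong solution $\xi$ on that interval.

\begin{lem}\label{process}
Under Assumption \ref{ass_nu}, $\xi$ extends to a continuous solution of \eqref{SDE} on $[0,T]$, and $X:=\xi_{T-\cdot}$ has the following properties.
\begin{enumerate}
\item $X_t\sim\mathcal N(m(t),Q(t))$. In particular, $\sup_t\E|X_t|^p<\infty$ for all $p\ge1$, and the law of $X_t$ has full support for $t>0$.
\item $X$ is a Markov process.
\item $dX_t=\tb(t,X_t)\,dt+dM_t$, where $M$ is a continuous $\shf^X$-martingale with covariation matrix $\int_0^\cdot\Sigma(s)\,ds$.
\end{enumerate}
\end{lem}

\begin{proof}
On $]0,T]$, set $K:=\sha^\top Q^{-1}=R^{-1}\sha^{-1}$ and $Z_t:=K(t)(X_t-m(t))$. From \eqref{ODE} and \eqref{R} we get
\[
K'=-K(a+\Sigma Q^{-1}),\qquad KQK^\top=R^{-1},\qquad K\Sigma K^\top=-(R^{-1})'.
\]
The process $Y_r:=\xi_r-m(T-r)$ has drift $-(a+\Sigma Q^{-1})(T-r)Y_r$. By the first identity, $K(T-r)Y_r$ has no drift, that is,
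\[
Z_t=Z_T+\int_0^{T-t}(K\sigma)(T-r)\,d\beta_r.
\]
The other two identities then give $\E(Z_tZ_s^\top)=R(s)^{-1}$ for $0<t\le s\le T$. Consequently the centered Gaussian process $U_t:=R(t)Z_t=\sha(t)^{-1}(X_t-m(t))$ satisfies
\begin{equation}\label{cov}
\E(U_tU_s^\top)=R(t),\qquad 0<t\le s\le T.
\end{equation}
Its increments are thus uncorrelated with its past, hence independent of it. In particular, $(U_T-U_{T-r})_{r\in[0,T[}$ is a martingale in its own filtration, bounded in $L^2$. So $U_t$ converges a.s.\ and in $L^2$ as $t\downarrow0$, and \eqref{cov} extends to $t=0$.

Now $X=m+\sha U$ is continuous on $[0,T]$, and item 1 holds by \eqref{cov} and \eqref{Qlow}. The path $(X_s)_{s\ge t}$ is a function of $X_t$ and of $(U_s-U_t)_{s\ge t}$, which is independent of $\shf^U_t=\shf_t^X$. This gives item 2. The martingale $U-U_0$ has covariation matrix $R-R(0)$, so integration by parts and \eqref{R} give item 3 with $M:=\int_0^\cdot\sha(s)\,dU_s$.

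Finally, $\E|Q(t)^{-1}(X_t-m(t))|\le(\Tr Q(t)^{-1})^{1/2}\le Ct^{-1/2}$. Hence the drift in \eqref{SDE} is a.s.\ integrable on $[0,T]$, and the equation holds at $T$ by continuity.
\end{proof}

\subsection{An estimate for the heat equation}\label{SHeat}

Fix an integer $q\ge1$ and the convex weight $\rho(x):=(1+|x|^2)^q$. Let $G\sim\mathcal N(0,I_d)$. For $0\le t\le s\le T$ we put
\[
V_{t,s}:=\int_t^s\Sigma(r)\,dr,\qquad G_{t,s}:=\sqrt{V_{t,s}}\,G,\qquad P_{t,s}\phi(x):=\E\,\phi(x+G_{t,s}).
\]
For continuous $\gamma:\R^d\to\R$ and $\eta:[0,T]\times\R^d\to\R$ with polynomial growth, Duhamel's formula defines
\[
\shd(\gamma,\eta)(t,x):=P_{t,T}\gamma(x)+\int_t^TP_{t,s}[\eta(s,\cdot)](x)\,ds.
\]

\begin{lem}\label{heat}
Let $w:=\shd(\gamma,\eta)$.
\begin{enumerate}
\item If $|\gamma|\le\lambda\rho$ and $|\eta|\le\lambda\rho$ for some $\lambda\ge0$, then $w(t,\cdot)$ is differentiable for $t<T$, and
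\[
|w(t,x)|+\sqrt{T-t}\,|\nabla_xw(t,x)|\le C\lambda\rho(x),
\]
where $C$ depends only on $d,q,T,\sigma$.
\item If $\gamma$ and $\eta$ are smooth and all their derivatives have polynomial growth, then $w\in\shc^{1,2}$, $\nabla_xw$ has polynomial growth, $Lw=-\eta$ and $w(T,\cdot)=\gamma$.
\end{enumerate}
\end{lem}

\begin{proof}
\begin{enumerate}
\item Let $|\phi|\le\rho$ and $t<s$. Differentiating the Gaussian density gives
\[
\nabla_xP_{t,s}\phi(x)=\E\big(\phi(x+G_{t,s})\,V_{t,s}^{-1}G_{t,s}\big).
\]
We have $\rho(x+y)\le2^q\rho(x)\rho(y)$, $\E\rho(G_{t,s})^2\le C$ and $\E|V_{t,s}^{-1}G_{t,s}|^2=\Tr V_{t,s}^{-1}\le C/(s-t)$. By the Cauchy-Schwarz inequality, $|P_{t,s}\phi|+\sqrt{s-t}\,|\nabla_xP_{t,s}\phi|\le C\rho$. The claim follows, since $(s-t)^{-1/2}$ is integrable in $s$.

\item Put $\psi(t,s,x):=P_{t,s}[\eta(s,\cdot)](x)$. For fixed $s$ and $t<s$, the density of $G_{t,s}$ is annihilated by $L$, and so is $\psi$. Space derivatives can be moved onto $\eta$. Hence $\psi$, $\nabla_x\psi$, $\nabla_x^2\psi$, and therefore $\partial_t\psi$, have polynomial growth and are jointly continuous up to $t=s$. The same holds for $P_{t,T}\gamma$. Leibniz's rule yields $Lw(t,x)=-\psi(t,t,x)=-\eta(t,x)$.\qedhere
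\end{enumerate}
\end{proof}

\subsection{The representation formula}\label{SRep}

\begin{ass}\label{ass_g}
The terminal condition $g$ is a continuous function with polynomial growth.
\end{ass}

We can now state Theorem 3.10 of \cite{IOR}.

\begin{thm}\label{main}
Let Assumptions \ref{ass_nu} and \ref{ass_g} hold. Let $\xi$ be the solution of \eqref{SDE} on $[0,T]$ with $\xi_0\sim\nu$, and let $X:=\xi_{T-\cdot}$. Consider $v\in\shc^{0,1}$ with polynomial growth, such that $H^v$ is continuous with polynomial growth, and set
\[
\Gamma_t:=\int_t^T\big(H^v-\langle\tb,\nabla_xv\rangle\big)(s,X_s)\,ds+g(X_T).
\]
Then $v$ is a viscosity solution of \eqref{PDE} if and only if, for every $t\in[0,T]$,
\begin{equation}\label{Rep}
v(t,X_t)=\E(\Gamma_t\mid X_t)\quad\text{a.s.}
\end{equation}
\end{thm}

\begin{rem}
As usual, \eqref{Rep} includes the assertion that $\Gamma_t$ is integrable. This needs a proof in the direct implication, since no growth condition is imposed on $\nabla_xv$. We will see that $\Gamma_t$ then has moments of all orders.
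\end{rem}

\begin{proof}[Proof of Theorem \ref{main}]
Write $h:=H^v$. By item 3 of Lemma \ref{process}, It\^o's formula for $\varphi\in\shc^{1,2}$ takes the form
\begin{equation}\label{Ito}
d\varphi(t,X_t)=\big(L\varphi+\langle\tb,\nabla_x\varphi\rangle\big)(t,X_t)\,dt+\langle\nabla_x\varphi(t,X_t),dM_t\rangle.
\end{equation}
Steps 1 and 2 prove the direct implication, and steps 3 and 4 the converse.

\begin{enumerate}
\item \emph{Squeezing $v$ between smooth functions.} Let $v$ be a viscosity solution. Choose $q$ so large that $v/\rho$, $g/\rho$ and $h/\rho$ tend to $0$ as $|x|\to\infty$, uniformly in $t$. Then $g/\rho$ and $h/\rho$ are uniform limits of smooth functions with compact support in $\R^d$ and $[0,T]\times\R^d$ respectively. For $\eps>0$ we can thus pick smooth, compactly supported $g_\eps,h_\eps$ with
\[
|g-g_\eps|<\eps\rho,\qquad|h-h_\eps|<\eps\rho.
\]
Set
\[
w:=\shd(g,h),\qquad w_\eps^\pm:=\shd(g_\eps\pm\eps\rho,\ h_\eps\pm\eps\rho).
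\]
By Lemma \ref{heat} and the linearity of $\shd$, we have $w_\eps^\pm\in\shc^{1,2}$ and
\begin{equation}\label{approx}
|w_\eps^\pm-w|+\sqrt{T-t}\,|\nabla_xw_\eps^\pm-\nabla_xw|\le C\eps\rho\quad\text{on }[0,T[\times\R^d,
\end{equation}
with $C$ independent of $\eps$.

Jensen's inequality gives $P_{t,s}\rho\ge\rho$, so $w_\eps^+-\eps\rho$ is bounded below. Hence $v-w_\eps^+\to-\infty$ as $|x|\to\infty$, uniformly in $t$, and $v-w_\eps^+$ attains its maximum on $[0,T]\times\R^d$. Since
\[
Lw_\eps^++h=h-h_\eps-\eps\rho<0,
\]
condition \eqref{visc} forces every maximum point to lie at $t=T$. There $v-w_\eps^+=g-g_\eps-\eps\rho<0$. Thus $v\le w_\eps^+$ everywhere, and symmetrically $v\ge w_\eps^-$. Letting $\eps\to0$ in \eqref{approx}, we obtain $v=w$.

\item \emph{Passing to the limit in It\^o's formula.} Identity \eqref{Rep} is clear for $t=T$, so let $t<T$. Since $v=w$, Lemma \ref{heat} gives $|\nabla_xv(s,x)|\le C\rho(x)/\sqrt{T-s}$. As $\tb$ has linear growth and $X$ has bounded moments, Minkowski's inequality shows that $\Gamma_t\in L^p$ for all $p\in[1,\infty[$.

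Apply \eqref{Ito} to $w_\eps^+$ on $[t,T]$. The stochastic integral is a martingale, because $\nabla_xw_\eps^+$ has polynomial growth. Therefore $w_\eps^+(t,X_t)=\E(\Gamma_t^\eps\mid X_t)$, where
\[
\Gamma_t^\eps:=\int_t^T\big(h_\eps+\eps\rho-\langle\tb,\nabla_xw_\eps^+\rangle\big)(s,X_s)\,ds+(g_\eps+\eps\rho)(X_T).
\]
By \eqref{approx} with $w=v$, and by the moment bounds again,
\[
\E|w_\eps^+(t,X_t)-v(t,X_t)|+\E|\Gamma_t^\eps-\Gamma_t|\le C\eps\left(1+\int_t^T\frac{ds}{\sqrt{T-s}}\right).
\]
Letting $\eps\to0$ proves \eqref{Rep}.

\item \emph{The identity as a martingale property.} Conversely, assume \eqref{Rep}. At $t=T$ it says $v(T,X_T)=g(X_T)$ a.s. Both functions are continuous and the law of $X_T$ has full support, so $v(T,\cdot)=g$. By the Markov property, $\E(\Gamma_t\mid X_t)=\E(\Gamma_t\mid\shf_t^X)$. Hence
\[
N_t:=v(t,X_t)+\int_0^t\big(h-\langle\tb,\nabla_xv\rangle\big)(s,X_s)\,ds=\E(\Gamma_0\mid\shf_t^X)
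\]
is a continuous martingale.

\item \emph{Stopping near a contact point.} Let $\varphi\in\shc^{1,2}$ be such that $u:=v-\varphi$ has a local maximum at $(t_0,x_0)\in[0,T[\times\R^d$. Suppose, for a contradiction, that $(L\varphi+h)(t_0,x_0)<0$. Adding $(t-t_0)^2+|x-x_0|^4$ to $\varphi$ preserves this inequality, so we may take the maximum to be strict. By \eqref{Ito} and the definition of $N$,
\begin{equation}\label{du}
du(t,X_t)=dN_t-\langle\nabla_x\varphi(t,X_t),dM_t\rangle-\theta(t,X_t)\,dt,
\end{equation}
where $\theta:=L\varphi+h-\langle\tb,\nabla_xu\rangle$. The function $\nabla_xu$ is continuous and vanishes at $(t_0,x_0)$, and $\tb$ is locally bounded. So $\theta<0$ near $(t_0,x_0)$.

For $\delta\in\,]0,T-t_0[$, consider the compact sets
\[
\Lambda:=[t_0,t_0+\delta]\times\{|x-x_0|\le\delta\},\qquad\Lambda':=\{(t,x)\in\Lambda:\ t=t_0+\delta\text{ or }|x-x_0|=\delta\}.
\]
Fix $\delta$ so small that $\theta<0$ on $\Lambda$ and $\mu:=\max_{\Lambda'}u<u(t_0,x_0)$. Choose $t_1\in\,]t_0,t_0+\delta[$ with $u(t_1,x_0)>\mu$. Since $t_1>0$, the law of $X_{t_1}$ has full support, and the event
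\[
B:=\{|X_{t_1}-x_0|<\delta,\ u(t_1,X_{t_1})>\mu\}\in\shf^X_{t_1}
\]
has positive probability. Let $\tau:=\inf\{s\ge t_1:|X_s-x_0|\ge\delta\}\wedge(t_0+\delta)$. On $B$, the point $(s,X_s)$ stays in $\Lambda$ for $s\in[t_1,\tau]$, and on $\Lambda$ the functions $u$, $\theta$ and $\nabla_x\varphi$ are bounded. Optional stopping in \eqref{du} gives
\[
\E\Big(\mathbf 1_B\big(u(\tau,X_\tau)-u(t_1,X_{t_1})\big)\Big)=-\E\left(\mathbf 1_B\int_{t_1}^\tau\theta(s,X_s)\,ds\right)\ge0.
\]
But on $B$ we have $(\tau,X_\tau)\in\Lambda'$, so that $u(\tau,X_\tau)\le\mu<u(t_1,X_{t_1})$. This contradiction proves the first half of \eqref{visc}. The second half follows from the same argument applied to $-v$, $-h$, $-\varphi$ and $-N$.\qedhere
\end{enumerate}
\end{proof}

\begin{rem}
Some authors impose the viscosity inequalities only for $0<t<T$. The theorem also holds with that convention. In step 1, it suffices to compare $v$ with $w_\eps^\pm\pm\delta/t$ on $]0,T]\times\R^d$ and to let $\delta\downarrow0$. The added term keeps the extremum away from $t=0$ and reinforces the strict inequalities.
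\end{rem}

\begin{rem}
The smoothing in step 1 cannot simply be skipped. Lemma 3.9 in \cite{IOR} states that a function $v$ as in the theorem which equals $\shd(g,H^v)$ is a classical solution, but continuity of $H^v$ is not enough for this. Here is a standard example. Take $d=2$ and $\sigma=I_2$. Let $g$ be compactly supported, smooth away from the origin, and equal to $x_1x_2\sqrt{-\log|x|}$ near it, with $g(0)=0$. Then $g$ is of class $\shc^1$ and $\Delta g=O\big((-\log|x|)^{-1/2}\big)$ extends continuously to the origin, whereas $\partial_{12}^2g$ is unbounded. The identity $g=\shd(g,-\frac12\Delta g)$ holds for the mollifications of $g$, hence for $g$ by uniform convergence. So, with $H:=-\frac12\Delta g$, the function $v(t,x):=g(x)$ equals $\shd(g,H^v)$ without being of class $\shc^{1,2}$. The statement of Theorem 3.10 in \cite{IOR} is unaffected, as the proof above shows.
\end{rem}

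\end{document}
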